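# Tail Distortion of Pseudo-true Marginals in Misspecified Copula-based Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a copula-based Markov model is fitted by sieve quasi maximum likelihood and the copula is wrong, the estimator targets a pseudo-true marginal distribution. This paper determines the tails of that distribution. For the Gaussian working copula with correlation in a compact interval $[0,\bar\rho]\subset[0,1)$, a pseudo-true value exists for every stationary process with a positive marginal density. If four tail coefficients of the true copula exist, each tail index is multiplied by an explicit factor. The largest possible factor is $(1+\rho_0)/(1-\rho_0)$, the long run variance of the fitted autoregression, and Clayton and Gumbel data attain it. For Clayton, survival Gumbel and Student working copulas, the lower tail factor of any pseudo-true value solves a scalar equation, under conditions on the lower tail of the true copula. Under geometric mixing and without ties, a spline sieve estimator with the Gaussian copula shows the population distortion down to the resolution of the sieve.

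*JEL Classification:* C14, C22, C58

*Keywords:* Sieve Quasi MLE; Copula Misspecification; Pseudo-true Value; Tail Index; Long Run Variance

## 1 Introduction

Copula-based Markov models combine a parametric copula for $(Y_{t-1},Y_t)$ with an unrestricted marginal distribution. They are attractive in risk management because the thickness of the tails seems to be left to the data. Chen and Fan (2006) estimate the marginal by the empirical distribution function. Chen, Wu and Yi (2009) estimate it jointly with the copula parameter by sieve maximum likelihood, which is efficient when the copula is correct.

Chen, Liao and Sun (2014, Example 2.2) allow the copula to be wrong. They define a pseudo-true marginal density as a maximizer of the population likelihood. They then provide robust inference on its functionals, including the distribution function and a 1% conditional quantile. The existence of this density is assumed, and its relation to the true density is left open. We ask what tails it has. Since the marginal is unrestricted, one might hope that at least its tail index is right.

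We first study the Gaussian working copula with nonnegative correlation. We prove that a pseudo-true value always exists. When four tail coefficients of the true copula exist, a true tail probability $u$ becomes $u^{\kappa+o(1)}$, and we compute $\kappa$. If the true copula is Clayton and $\rho_0$ is the pseudo-true correlation, the exponents of the lower and upper tails are

$$\kappa_L=\frac{1+\rho_0}{1-\rho_0},\qquad \kappa_R=\frac{1-\rho_0^2}{1+\rho_0^2}.$$

At $\rho_0=0.8$, a tail index of 3 on both sides becomes 27 on the left and about 0.66 on the right. The first factor is the long run variance (LRV) of the fitted Gaussian autoregression, and no true copula produces a larger one. Chen, Liao and Sun give conditions under which the LRV drops out of the asymptotic variance of irregular functionals. Here an LRV enters the estimand itself.

The distortion need not be small when the misspecification is small. Student copulas with a fixed positive correlation converge to a Gaussian copula as their degrees of freedom grow, yet their exponent approaches the worst case.

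Using a tail dependent working copula does not remove the problem. For the Clayton, survival Gumbel and Student families, we characterize the lower tail exponent of any pseudo-true value, under conditions on the lower tail of the true copula. For example, a Clayton copula fitted to Frank data, over a compact set of positive parameters, divides the lower tail index by $1+2\theta_0$.

Finally, we show that the Gaussian formula describes an actual sieve estimator. For geometrically mixing data without ties and a linear spline sieve, it holds at all tail levels that the sieve resolves. The number of knots may diverge at any rate up to half the sample size.

Earlier work on wrong copulas mainly concerns finite dimensional marginals. Prokhorov and Schmidt (2009) study when a wrong copula leaves marginal parameters consistent. Medovikov, Panchenko and Prokhorov (2024) document the bias by simulation and avoid it with a sieve for the copula. Ko and Hjort (2019) develop inference on least false parameters of two-stage estimators. Hernandez and Johnson (1980) describe pseudo-true Box–Cox transformations. To our knowledge, neither the existence nor the tails of a nonparametric pseudo-true marginal have been studied.

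Our proofs borrow two known devices. One is the concavity of entropy in the quantile function (McCann, 1997). The other is the differential equation of the Gaussian isoperimetric function (e.g., Bobkov, 1997). Our tail coefficients are relatives of the normalizing constants in Heffernan and Tawn (2004).

Section 2 sets up the problem. Sections 3 and 4 treat the Gaussian and the other working copulas. Section 5 treats the estimator, and Section 6 concludes. Appendix A contains two lemmas, and Appendix B proves the main results.

**Notation.** $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $I(u)\equiv\varphi(\Phi^{-1}(u))$. We write $z(u)\equiv\sqrt{2\log(1/u)}$, $x\vee y\equiv\max(x,y)$ and $x^+\equiv x\vee0$. The norm of $L^p(0,1)$ is $\|\cdot\|_p$, and $C$ is a constant that may change from line to line. For a number or random variable $u\in(0,1)$, we put $u^L\equiv u$ and $u^R\equiv1-u$.

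## 2 Pseudo-true Marginals

**Assumption 2.1** *$\{Y_t\}$ is strictly stationary, and its marginal distribution $F$ has a positive density $f$ on $\mathbb R$.*

The true process need not be Markov. Let $U_t\equiv F(Y_t)$. Let $(U,V)$ equal $(U_0,U_1)$ or $(U_1,U_0)$, each with probability $1/2$. This pair is exchangeable and has uniform marginals.

The researcher uses a family of symmetric copula densities $c(\cdot,\cdot;\theta)$, $\theta\in\Theta$. Any candidate marginal can be written as $G\circ F$, where $G$ is an absolutely continuous distribution function on $[0,1]$. Measured relative to $\log f(Y_t)$, the expected log likelihood of Chen, Liao and Sun (2014) is

$$Q(\theta,G)\equiv\int_0^1\log G'(u)\,du+E\log c(G(U),G(V);\theta).\tag{2.1}$$

Let $\mathcal G$ be the set of $G$ with $\int\log G'>-\infty$. These are the candidates at finite Kullback–Leibler divergence from $f$.

Jensen's inequality gives $\log G(u)\ge\log(u/2)+(2/u)\int_{u/2}^u\log G'$. By Fubini's theorem, $\log G$ is therefore integrable for $G\in\mathcal G$, and so is $\log(1-G)$ by symmetry. All our working copulas satisfy $|\log c(u,v)|\le C\{1-\log[u(1-u)v(1-v)]\}$, so $Q$ is finite on $\Theta\times\mathcal G$.

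A *pseudo-true value* is a maximizer $(\theta_0,G_0)$ of $Q$, and $F_0\equiv G_0\circ F$ is the associated pseudo-true marginal. We do not assume uniqueness. The *tail exponents* of $G$ are

$$\kappa_L\equiv\lim_{u\to0}\frac{\log G(u)}{\log u},\qquad \kappa_R\equiv\lim_{u\to0}\frac{\log\{1-G(1-u)\}}{\log u},$$

when the limits exist.

If $F(y)=|y|^{-\zeta+o(1)}$ as $y\to-\infty$, then $F_0(y)=|y|^{-\kappa_L\zeta+o(1)}$. Thus the exponent of $G_0$ multiplies the tail index. Equivalently, the $u$-quantile of $F_0$ is violated with probability $u^{1/\kappa_L+o(1)}$.

## 3 Tail Distortion under the Gaussian Copula

In this section the working copula is Gaussian with correlation $\rho\in\Theta=[0,\bar\rho]$, where $0<\bar\rho<1$. Define

$$a\equiv\frac{1+\rho^2}{1-\rho^2},\qquad b\equiv\frac{2\rho}{1-\rho^2},\qquad\Lambda\equiv\frac1{a-b}=\frac{1+\rho}{1-\rho}.$$

Here $\Lambda=\Lambda(\rho)$ is the LRV of a unit variance AR(1) process. With $q\equiv\Phi^{-1}\circ G$, the criterion becomes

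$$Q=\int_0^1\log q'-\tfrac12B_\rho(q,q)-\tfrac12\log\{2\pi(1-\rho^2)\},\tag{3.1}$$

where $B_\rho(q,g)\equiv E[\{aq(U)-bq(V)\}g(U)]$.

### 3.1 Existence and a Universal Bound

Let $r^*\equiv E[\Phi^{-1}(U)\Phi^{-1}(V)]$ be the autocorrelation of the true normal scores.

**Theorem 3.1** *Let Assumption 2.1 hold.*

*(i) For each $\rho\in\Theta$, $Q(\rho,\cdot)$ has a unique maximizer $G_\rho\in\mathcal G$. The function $q=\Phi^{-1}\circ G_\rho$ is continuously differentiable on $(0,1)$, and*

$$1/q'(u)=K(u)\equiv-E[\{aq(U)-bq(V)\}1(U\le u)]>0.\tag{3.2}$$

*(ii) For all $u\in(0,1)$,*

$$\min\{G_\rho(u),\,1-G_\rho(1-u)\}\ge\Phi\big(-\sqrt\Lambda\,I(u)/u\big).$$

*The right side is $u^{\Lambda+o(1)}$ as $u\to0$.*

*(iii) A pseudo-true value exists, and every pseudo-true value has $\rho_0\ge\min(r^*,\bar\rho)$.*

The theorem places no condition on the true copula. Part (ii) caps both exponents at $\Lambda$. Part (iii) shows that joint estimation cannot escape the distortion by choosing a small $\rho_0$.

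### 3.2 Exact Form of the Tail Exponents

For $i,j\in\{L,R\}$, define

$$\lambda_{ij}(u)\equiv E\left[\frac{z(V^j\vee u)}{z(u)}\,\Big|\,U^i\le u\right]\in[0,1].$$

Suppose that one observation lies in tail $i$. Then $\lambda_{ij}(u)$ measures, on the normal scale, how far into tail $j$ a neighboring observation lies.

**Assumption 3.1** *The four limits $\lambda_{ij}\equiv\lim_{u\to0}\lambda_{ij}(u)$ exist.*

One of $V^L$ and $V^R$ is at least $1/2$, so $\lambda_{iL}+\lambda_{iR}\le1$. Let $j$ be the tail opposite to $i$, and put $a_i\equiv a-b\lambda_{ii}>0$ and $b_i\equiv b\lambda_{ij}\ge0$. Consider the system

$$m_L(a_Lm_L+b_Lm_R)=1,\qquad m_R(a_Rm_R+b_Rm_L)=1.\tag{3.3}$$

For a positive solution, the ratio $m_L/m_R$ must be the unique positive root of

$$P(t)\equiv a_Lt^2+(b_L-b_R)t-a_R.$$

Hence (3.3) has exactly one positive solution, which is continuous in $\rho$. Write $\kappa_i(\rho)\equiv m_i^2$.

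**Theorem 3.2** *Let Assumptions 2.1 and 3.1 hold. For each $\rho\in\Theta$, the tail exponents of $G_\rho$ exist and equal $\kappa_L(\rho)$ and $\kappa_R(\rho)$. In particular, if $\lambda_{ij}=0$ for the opposite tail $j$, then*

$$\kappa_i(\rho)=\frac{1-\rho^2}{1+\rho^2-2\rho\lambda_{ii}}.$$

Under correct specification, $\lambda_{ii}=\rho$ and the exponent is one. The intuition for other cases is as follows. The working model expects an extreme normal score to shrink by the factor $\rho$ in one period. If extremes are more persistent than that, the likelihood treats each excursion as a sustained shift, and a sustained shift has precision $a-b=1/\Lambda$ per period. The fitted normal scores are therefore stretched by $\sqrt\Lambda$.

### 3.3 Examples

The table reports the exponents for four true copulas.

| True copula | $\kappa_L(\rho)$ | $\kappa_R(\rho)$ |
|---|---|---|
| Bounded density (e.g., Frank) | $\frac{1-\rho^2}{1+\rho^2}$ | $\frac{1-\rho^2}{1+\rho^2}$ |
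| Clayton, $\theta>0$ | $\frac{1+\rho}{1-\rho}$ | $\frac{1-\rho^2}{1+\rho^2}$ |
| Gumbel, $\theta>1$ | $\frac{1-\rho^2}{1+\rho^2}$ | $\frac{1+\rho}{1-\rho}$ |
| Student $(\nu,\varrho)$ | $\frac{1-\rho^2}{1+\rho^2-2\rho(2p-1)}$ | same as $\kappa_L$ |

In the last row, $p\equiv t_{\nu+1}\big(\varrho\sqrt{(\nu+1)/(1-\varrho^2)}\big)$, where $t_\nu$ is the Student distribution function. We verify the rows in turn.

*Bounded density.* The conditional mean of $z(V^j)$ stays bounded, so all $\lambda_{ij}=0$.

*Clayton.* We have $\Pr(V\le su\mid U\le u)\to(1+s^{-\theta})^{-1/\theta}$, which tends to one as $s\to\infty$. Hence $\lambda_{LL}=1$. The density is at most $(1+\theta)/(u\vee v)$, so $\lambda_{RL}=\lambda_{RR}=0$.

*Gumbel.* We have $\Pr(V^R\le su\mid U^R\le u)\to1+s-(1+s^\theta)^{1/\theta}$, which also tends to one. Hence $\lambda_{RR}=1$. For every $s>0$,

$$\Pr(V\le u^s\mid U\le u)=u^{(1+s^\theta)^{1/\theta}-1}\to0.$$

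Positive quadrant dependence gives $\Pr(V^R\le u^s\mid U\le u)\le u^s$. Hence $\lambda_{LL}=\lambda_{LR}=0$.

*Student.* Let $(X_0,X_1)$ be bivariate Student. Given $X_0=x$, the ratio $X_1/X_0$ converges in law, as $|x|\to\infty$, to $\varrho+\sqrt{(1-\varrho^2)/(\nu+1)}\,\varepsilon$ with $\varepsilon\sim t_{\nu+1}$. This limit is nonzero almost surely and positive with probability $p$. Hence $\lambda_{LL}=\lambda_{RR}=p$ and $\lambda_{LR}=\lambda_{RL}=1-p$.

The Clayton and Gumbel copulas have $r^*>0$. By Theorem 3.1(iii), both pseudo-true tails are then distorted, in opposite directions.

**Corollary 3.3** *Let Assumption 2.1 hold with a true Student copula with fixed $\varrho\in(0,\bar\rho]$. As $\nu\to\infty$, any choice of pseudo-true values satisfies*

$$\kappa_i(\rho_0)-\Lambda(\rho_0)\to0\quad\text{and}\quad\liminf\kappa_i(\rho_0)\ge\frac{1+\varrho}{1-\varrho}.$$

This follows from the table and Theorem 3.1(iii), because $p\to1$ and $r^*\to\varrho$. At $\nu=\infty$ the model is correct and the exponent is one. The tail limit and the limit in $\nu$ therefore do not commute.

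**Remark 3.4** The appearance of the LRV is not special to the AR(1) model. Fix a unit variance Gaussian autoregression of any order as the working model, and suppose that its inverse autocovariances satisfy $\pi_l\le0$ for $l\ne0$. Up to a constant, its criterion is (3.1) with $a=\pi_0$ and $b=-\sum_{l\neq0}\pi_l$, where $(U,V)=(U_0,U_l)$ with probability $-\pi_l/b$. The proofs of Theorems 3.1(i)–(ii) and 3.2 use only $a>b\ge0$ and exchangeability. They therefore apply, with (3.3) giving the exponents, and $\Lambda=1/\sum_l\pi_l$ is again the working LRV.

## 4 Tail Distortion under Other Working Copulas

Fix a pseudo-true value $(\theta_0,G_0)$. Write $c=c(\cdot,\cdot;\theta_0)$, assume that $c$ is positive and continuously differentiable on $(0,1)^2$, and define the elasticity $e(u,v)\equiv u\,\partial_u\log c(u,v)$.

**Assumption 4.1 (working copula)**

*(i) $(1-u)|e(u,v)|$ is bounded.*

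*(ii) There is a continuous odd function $J:[-\infty,\infty]\to\mathbb R$ such that, for each $\epsilon>0$, $1+2e(u,v)-J(\log(v/u))\to0$ as $u\to0$, uniformly in $v\le1-\epsilon$.*

*(iii) $J>0$ on $(0,\infty]$. On $(0,\infty)$, $sJ(s)$ is strictly increasing and $J(s)/s$ is strictly decreasing.*

Appendix B verifies this assumption for the following families.

| Working copula | $J(s)$ | $1/J(\infty)$ |
|---|---|---|
| Clayton, $\theta>0$ | $(1+2\theta)\tanh(\theta s/2)$ | $1/(1+2\theta)$ |
| Survival Gumbel, $\theta>1$ | $(2\theta-1)\tanh(\theta s/2)$ | $1/(2\theta-1)$ |
| Student $(\nu,\varrho)$ | $\frac{\nu+2}{\nu}\frac{\sinh(s/\nu)}{\cosh(s/\nu)-\varrho}$ | $\nu/(\nu+2)$ |

**Assumption 4.2 (true copula)**

*(i) $\lim_{\epsilon\to0}\limsup_{u\to0}\Pr(V>1-\epsilon\mid U\le u)=0$.*

*(ii) As $u\to0$, the measures $u^{-1}\Pr(U\le u<V,\ \log(V/U)\in\cdot\,)$ converge weakly on $[0,\infty]$ to a measure $\mu$ with $\mu((0,\infty])>0$.*

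Part (i) holds under positive quadrant dependence or a bounded copula density. The measure $\mu$ describes the size of the steps by which the process leaves the lower tail. If there is no lower tail dependence, meaning that $\Pr(V\le u\mid U\le u)\to0$, then part (ii) holds and $\mu$ is the unit mass at $\infty$.

**Theorem 4.1** *Let Assumption 2.1 hold, and let $(\theta_0,G_0)$ be a pseudo-true value.*

*(i) If $\partial_u\log c$ is bounded, then $\kappa_L=\kappa_R=1$ for every true copula.*

*(ii) Under Assumptions 4.1 and 4.2, $G_0$ is regularly varying at zero. Its index $\kappa_L$ is the unique positive root of*

$$\kappa\int J(\kappa s)\,\mu(ds)=1.\tag{4.1}$$

*If the true copula has no lower tail dependence, then $\kappa_L=1/J(\infty)$.*

Part (i) covers the Frank and Farlie–Gumbel–Morgenstern families at interior parameter values. By part (ii), each tail dependent family in the table makes the lower tail too heavy when the data have no lower tail dependence.

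Theorem 4.1 takes existence as given, as Chen, Liao and Sun (2014) do. For the Clayton family we can prove it.

**Proposition 4.2** *Let Assumption 2.1 hold, and let the working family be Clayton with $\Theta$ a compact subset of $(0,\infty)$. Suppose that the true copula has no upper tail dependence and that $\Pr(U\le u<V)\ge c_0u(1-u)$ for all $u$ and some $c_0>0$. Then a pseudo-true value exists.*

These conditions and Assumption 4.2 hold for Frank data and for Gaussian data with correlation in $[0,1)$. In both cases a Clayton pseudo-true value exists, and every such value has $\kappa_L=1/(1+2\theta_0)$.

## 5 The Sieve Quasi MLE

We return to the Gaussian working copula and show that the distortion is present in the estimator.

Let $Y_{(1)}<\dots<Y_{(T)}$ be the order statistics, and let $n_l\equiv\lfloor lT/k\rfloor$. The sieve consists of the distribution functions $\Phi\circ\xi$, where $\xi$ is a strictly increasing linear spline on $\mathbb R$ with knots $Y_{(n_1)},\dots,Y_{(n_{k-1})}$. At a knot, $\xi'$ denotes the left derivative.

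Put $\boldsymbol\xi\equiv(\xi(Y_1),\dots,\xi(Y_T))'$ and $\Sigma_\rho\equiv(\rho^{|s-t|})_{s,t\le T}$. Up to a constant, the log likelihood is

$$\sum_{t=1}^T\log\xi'(Y_t)-\tfrac12\boldsymbol\xi'\Sigma_\rho^{-1}\boldsymbol\xi-\tfrac{T-1}2\log(1-\rho^2).\tag{5.1}$$

For $k\le T/2$, the vector $\boldsymbol\xi$ determines the spline. The quadratic term then dominates the logarithms, so a maximizer $(\widehat\rho,\widehat\xi)$ exists. Let $\widehat F\equiv\Phi\circ\widehat\xi$.

**Assumption 5.1** *(i) $\{Y_t\}$ is strongly mixing at a geometric rate and almost surely has no ties. (ii) $k=k_T\to\infty$ and $k_T\le T/2$.*

Part (i) holds for the Markov chains generated by the Clayton, Gumbel and Student ($\nu\ge2$) copulas, which are geometrically $\beta$-mixing (Chen, Wu and Yi, 2009, Theorem 2.1).

**Theorem 5.1** *Let Assumptions 2.1 and 5.1 hold.*

*(i) Almost surely,*

$$\inf\Big\{|\widehat\rho-\rho_0|+\sup_y|\widehat F(y)-G_0(F(y))|\Big\}\to0,$$

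*where the infimum is over the pseudo-true values $(\rho_0,G_0)$.*

*(ii) Let Assumption 3.1 also hold. For any positive integers $j_T=o(T)$ with $T/k_T=O(j_T)$,*

$$\frac{\log\widehat F(Y_{(j_T)})}{\log(j_T/T)}-\kappa_L(\widehat\rho)\to_p0,\qquad\frac{\log\{1-\widehat F(Y_{(T+1-j_T)})\}}{\log(j_T/T)}-\kappa_R(\widehat\rho)\to_p0.$$

As an illustration, take a Clayton chain and $k_T\asymp T$. The fitted probability of falling below the sample minimum is

$$T^{-(1+\widehat\rho)/(1-\widehat\rho)+o_p(1)},$$

and $\widehat\rho$ stays away from zero. The true probability is $T^{-1+o_p(1)}$. The discrepancy persists even though the number of marginal parameters is proportional to the sample size.

## 6 Conclusion

A nonparametric marginal does not protect the tails when it is estimated jointly with a wrong copula. In the cases studied here, the tail index is multiplied by a factor that depends only on the true and working copulas. Robust standard errors give valid inference on the pseudo-true marginal, and they leave this factor untouched. The ratios in Theorem 5.1(ii) are observable, so they can serve as a diagnostic.

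Several questions remain. Our exponents are limits on a logarithmic scale, and we do not quantify the bias at a fixed level such as 1%. We do not prove that $\rho_0$ is unique, or that pseudo-true values exist for the Gumbel and Student working families. The population results apply whatever sieve is used, but Theorem 5.1 covers only the Gaussian working copula and the spline sieve.

## Appendix

## A Two Lemmas

For a nondecreasing $q\in L^1(0,1)$, let $h(q)\equiv\int_0^1\log q'$, where $q'$ is the almost everywhere derivative.

**Lemma A.1** *We have $h(q)\le1+\log(2\|q\|_1)$. If nondecreasing functions $q_n$ are bounded in $L^1$, then a subsequence converges to a nondecreasing $q$ at its continuity points, and $\limsup h(q_n)\le h(q)$ along that subsequence.*

**Proof.** The variable $q(U)$ has a density exactly when $q'>0$ almost everywhere, and then $h(q)$ is its differential entropy. Otherwise $h(q)=-\infty$. The bound is the maximum entropy property of the Laplace law.

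Helly's theorem gives the subsequence. With $p$ the Cauchy density, $h(q)$ equals $-E\log p(q(U))$ minus the Kullback–Leibler divergence of the law of $q(U)$ from $p$. The first term converges by uniform integrability, and the divergence is weakly lower semicontinuous. ∎

The next lemma serves both the population and the sample. A *configuration* consists of a correlation $\rho\in[0,\bar\rho]$, a pair $(U,V)$ with uniform marginals, and a nondecreasing $q\in L^2$. Define the nonincreasing functions $\psi_L(u)\equiv-q(u)$ and $\psi_R(u)\equiv q(1-u)$, and put

$$K_i(u)\equiv E[\{a\psi_i(U^i)-b\psi_i(V^i)\}1(U^i\le u)].$$

Call $u$ a *score point* of tail $i$ if

$$E[\{a\psi_i(U^i)-b\psi_i(V^i)\}\{\psi_i(U^i)-\psi_i(u)\}^+]=u.\tag{A.1}$$

For nonincreasing $g$, the Hardy–Littlewood rearrangement inequality gives $E[\psi_i(V^i)g(U^i)]\le E[\psi_i(U^i)g(U^i)]$. In particular,

$$K_i(u)\ge\Lambda^{-1}\int_0^u\psi_i\ge u\psi_i(u)/\Lambda.\tag{A.2}$$

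**Lemma A.2** *Consider configurations indexed by $n$, with $\rho_n\to\rho$ and $\|q_n\|_2\le C_0$. Let $\epsilon_0\in(0,1/2)$, $\tau_n\to0$ and $\delta_n=o(\tau_n)$. Suppose that:*

*(a) each tail has a finite grid of score points that meets every closed subinterval of $(0,\epsilon_0]$ of length $\delta_n$;*

*(b) $\lim_{\epsilon\to0}\limsup_n\sup_{\tau_n/2\le u\le\epsilon}|\lambda_{ij,n}(u)-\lambda_{ij}|=0$ for all $i,j$.*

*Then $\psi_{i,n}(u_n)/z(u_n)\to m_i$ whenever $\tau_n\le u_n\to0$, where $(m_L,m_R)$ solves (3.3) at $\rho$.*

*If also $\log(\tau_n/\delta_n)=o(\log(1/\tau_n))$, the conclusion holds whenever $u_n\to0$ and $\delta_n=O(u_n)$.*

**Proof.** We suppress $n$ where possible.

*Step 1: mean excess.* Let $g=\{\psi_i(U^i)-\psi_i(u)\}^+$ and $M_i(u)\equiv Eg$. The $L^2$ bound gives $\psi_i(u)\ge-2C_0$ for $u\le1/2$. Since $g$ vanishes when $U^i>u$, we have $Eg^2\ge M_i(u)^2/u$. At a grid point, (A.1) and rearrangement therefore give

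$$\Lambda u\ge E[\psi_i(U^i)g]=Eg^2+\psi_i(u)M_i(u)\ge M_i(u)^2/u-2C_0M_i(u).$$

Thus $M_i(u)\le Cu$ at grid points. Since $M_i$ is nondecreasing, for all $\delta_n\le u\le\epsilon_0/2$ and $s\in(0,1)$,

$$M_i(u)\le Cu,\qquad\psi_i(su)-\psi_i(u)\le M_i(u)/(su)\le C/s.\tag{A.3}$$

*Step 2: two identities.* Let $w<v$ be consecutive grid points. Subtracting their equations (A.1) gives

$$\int_{\psi_i(v)}^{\psi_i(w)}K_i(\gamma(s))\,ds=v-w,$$

where $\gamma(s)\equiv\Pr(\psi_i(U^i)>s)\in[w,v]$. Since $K_i$ is continuous,

$$\{\psi_i(w)-\psi_i(v)\}K_i(u^*)=v-w\quad\text{for some }u^*\in[w,v].\tag{A.4}$$

In particular, $K_i(u^*)>0$.

Now let $j$ be the tail opposite to $i$. Then $\psi_i(V^i)=\psi_i(V^i)^+-\psi_j(V^j)^+$. For either tail $l$,

$$0\le\psi_l(V^l)^+-\psi_l(V^l\vee u)^+\le\{\psi_l(V^l)-\psi_l(u)\}^+,$$

and the right side has mean $M_l(u)$. By (A.3), uniformly over $\delta_n\le u\le\epsilon_0/2$,

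$$\frac{K_i(u)}u=a\psi_i(u)-b\,E[\psi_i(V^i\vee u)^+-\psi_j(V^j\vee u)^+\mid U^i\le u]+O(1).\tag{A.5}$$

*Step 3: comparison.* Define

$$\overline m_i\equiv\lim_{\epsilon\to0}\limsup_n\sup_{\tau_n\le u\le\epsilon}\psi_i(u)/z(u),$$

and define $\underline m_i\ge0$ in the same way with lower limits and infima. Say that an inequality holds *eventually* if, for some $\epsilon\in(0,\epsilon_0/2]$, it holds on $[\tau_n/2,\epsilon]$ for all large $n$. For $A_n\to A>0$, $\beta\in\mathbb R$ and $x>0$, we claim:

(C1) If eventually $K_i(u)/u\ge A_n\psi_i(u)-\beta z(u)$, and $x(Ax-\beta)>1$, then $\overline m_i\le x$.

(C2) If eventually $K_i(u)/u\le A_n\psi_i(u)-\beta z(u)$, and $x(Ax-\beta)<1$, then $\underline m_i\ge x$.

Follow $D\equiv\psi_i-xz$ along the grid, from $\epsilon$ down to $\tau_n/2$. Its starting value is bounded uniformly in $n$, by the $L^2$ bound. For consecutive points $w<v$ in this range, $w/v\to1$ uniformly. Since $z'(u)=-1/(uz(u))$,

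$$z(w)-z(v)=(1+o(1))\frac{v-w}{vz(v)}.$$

Consider (C1). If $D(v)\ge0$, then $\psi_i(u^*)\ge xz(v)$, so $K_i(u^*)\ge(Ax-\beta+o(1))vz(v)$. Then (A.4) gives $D(w)\le D(v)$. If $D(v)<0$, then $D(w)\le C$ by (A.3). So $D$ is bounded above on the grid, uniformly in $n$.

Consider (C2). If $D(w)\le0$, then $\psi_i(u^*)\le xz(w)$, so $0<K_i(u^*)\le(Ax-\beta+o(1))vz(v)$. Then (A.4) gives $D(w)\ge D(v)$. So $D(w)\ge\min\{0,D(v)\}$ in every case, and $D$ is bounded below on the grid.

Monotonicity of $\psi_i$ extends both bounds between grid points, which proves the claims.

*Step 4: identification of the limits.* By (A.2) and (C1), $\overline m_i\le\sqrt\Lambda<\infty$. Fix $\eta>0$. The definitions, the $L^2$ bound and (A.3) give a constant $C_\eta$ such that, for large $n$, either tail $l$ and all $v\in[\tau_n/2,1)$,

$$(\underline m_l-\eta)z(v)-C_\eta\le\psi_l(v)^+\le(\overline m_l+\eta)z(v)+C_\eta.$$

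Insert these bounds in (A.5) and use (b). With $A=a$, the hypothesis on $K_i$ in (C1) holds for every $\beta>b(\lambda_{ii}\overline m_i-\lambda_{ij}\underline m_j)$. The one in (C2) holds for every $\beta<b(\lambda_{ii}\underline m_i-\lambda_{ij}\overline m_j)$.

Thus $\overline m_i$ is at most, and $\underline m_i$ is at least, the positive root of $x(ax-\beta)=1$ at the respective boundary value of $\beta$. It follows that $\underline m_i>0$ and

$$\overline m_i(a_i\overline m_i+b_i\underline m_j)\le1\le\underline m_i(a_i\underline m_i+b_i\overline m_j).\tag{A.6}$$

The left inequality for $L$ and the right one for $R$ give $P(\overline m_L/\underline m_R)\le0$. The other two give $P(\underline m_L/\overline m_R)\ge0$. On $(0,\infty)$, $P$ changes sign once, from negative to positive. Hence

$$\overline m_L/\underline m_R\le\underline m_L/\overline m_R.$$

This forces $\overline m_i=\underline m_i$ for both tails, and (A.6) becomes (3.3).

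*Step 5: levels below $\tau_n$.* On grid cells $[w,v]\subset[\delta_n,2\tau_n]$, inequality (A.2) and Step 4 give $K_i(u^*)\ge wz(\tau_n)/C$. Summing (A.4) over these cells, we obtain

$$\psi_i(2\delta_n)-\psi_i(\tau_n)\le C\log(2\tau_n/\delta_n)/z(\tau_n)=o(z(\tau_n)).$$

By (A.3), $\psi_i(s\delta_n)-\psi_i(2\delta_n)=O(1)$ for each fixed $s>0$. Finally, $z(s\delta_n)/z(\tau_n)\to1$. Monotonicity gives the last assertion. ∎

## B Proofs of the Main Results

**Proof of Theorem 3.1.** We maximize (3.1) over all nondecreasing $q\in L^2$, and then show that the maximizer comes from an element of $\mathcal G$. This class contains $\Phi^{-1}\circ G$ for every $G\in\mathcal G$, because $\log G$ and $\log(1-G)$ are integrable.

We have

$$B_\rho(q,q)=\Lambda^{-1}\|q\|_2^2+\tfrac b2E\{q(U)-q(V)\}^2.$$

By Lemma A.1, maximizing sequences are therefore bounded in $L^2$. The same lemma and Fatou's lemma give a maximizer, both for fixed $\rho$ and jointly in $(\rho,q)$. For fixed $\rho$ it is unique, since $h$ is concave and $B_\rho(q,q)$ is strictly convex.

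Let $\Gamma$ be the distribution function of $q(U)$. It is absolutely continuous because $h(q)>-\infty$. Perturb $q$ to $q+\epsilon\eta(q)$, where $\eta$ has a bounded continuous derivative. This changes $h$ by $E\log\{1+\epsilon\eta'(q(U))\}$, so

$$E\eta'(q(U))=B_\rho(q,\eta(q)).\tag{B.1}$$

Taking $\eta\equiv1$ gives $\int q=0$. Taking $\eta(s)=s$ gives $B_\rho(q,q)=1$. Taking $\eta(s)=-\int_s^\infty\phi$, with $\phi$ continuous and compactly supported, gives $\Gamma'=K(\Gamma)$.

Let $H(u)\equiv-\int_0^uq$. It is positive on $(0,1)$ and vanishes at both ends. Rearrangement gives

$$H(u)/\Lambda\le K(u)\le aH(u)+bH(1-u).$$

Thus $K$ is continuous and positive on $(0,1)$. So $q=\Gamma^{-1}$ is continuously differentiable and satisfies (3.2).

Recall that $I''=-1/I$. Suppose that $H-\sqrt\Lambda I$ has a positive maximum. At the maximizing point,

$$H''=-1/K\ge-\Lambda/H>-\sqrt\Lambda/I=\sqrt\Lambda I'',$$

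which is impossible. Hence $H\le\sqrt\Lambda I$. It follows that $K\le(a+b)\sqrt\Lambda I$, and so

$$q'\ge(\Phi^{-1})'/C.\tag{B.2}$$

Therefore $q$ maps $(0,1)$ onto $\mathbb R$, and $G_\rho=\Phi\circ q\in\mathcal G$. This proves (i) and the existence claim in (iii). Part (ii) follows from $-q(u)\le H(u)/u$ and $q(1-u)\le H(1-u)/u$.

It remains to bound $\rho_0$. Suppose that $\rho_0<\min(r^*,\bar\rho)$. At the identity $G(u)=u$,

$$Q(\rho,\mathrm{id})=-\tfrac12\log(1-\rho^2)+\frac{\rho(r^*-\rho)}{1-\rho^2}.$$

This is positive for small $\rho>0$, while $Q(0,G)\le0$ by Jensen's inequality. So $\rho_0$ is interior.

Writing $q=\sqrt{1-\rho^2}\,g$ turns (3.1) into $h(g)-\frac12E\{g(V)-\rho g(U)\}^2$ plus a constant. The first order condition in $\rho$ is therefore $Eq(U)q(V)=\rho_0\|q\|_2^2$. Together with $B_{\rho_0}(q,q)=1$, it gives $\|q\|_2=1$. The Gaussian entropy bound $h(q)\le\frac12\log(2\pi e)$ then yields

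$$Q(\rho_0,G_0)\le-\tfrac12\log(1-\rho_0^2)<Q(\rho_0,\mathrm{id}),$$

a contradiction. ∎

**Proof of Theorem 3.2.** Here $K_L(u)=K(u)$, and $K_R(u)=K(1-u)$ because $\int q=0$. By Fubini's theorem and (3.2), the left side of (A.1) equals $\int_0^uK_i|\psi_i'|=u$. So every $u$ is a score point.

Apply Lemma A.2 to this fixed configuration, with any $\tau_n\to0$ and $\delta_n=\tau_n^2$. It gives $\psi_i(u)/z(u)\to m_i$. The result follows from $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$. ∎

**Proof of Theorem 4.1.** Write $G=G_0$. Perturb $G$ to $Ge^{\epsilon\eta(G)}$, where $\eta(s)=\int_s^1\phi$ and $\phi$ is continuous with compact support in $(0,1)$. The perturbation stays in $\mathcal G$ for small $|\epsilon|$. Since $e(u,v)$ is bounded for $u$ away from one, we may differentiate under the expectation. Exchangeability gives

$$E[G(U)\phi(G(U))]=E[\{1+2e(G(U),G(V))\}\eta(G(U))].$$

Define $N(u)\equiv E[\{1+2e(G(U),G(V))\}1(U\le u)]$. By Fubini's theorem, the right side above equals $\int\phi(G)NG'\,du$. Hence

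$$\chi(u)\equiv uG'(u)/G(u)=u/N(u)\quad\text{almost everywhere.}\tag{B.3}$$

In case (i), $N(u)=u\{1+O(G(u))\}$, so $\chi\to1$ and $\kappa_L=1$. Reflection gives $\kappa_R=1$.

In case (ii), $|N(u)|\le Cu$ for $u\le1/2$, so $\chi$ is bounded away from zero there. Put

$$S\equiv\log\frac{G(V)}{G(U)}=\int_U^V\chi(s)\frac{ds}s.$$

Assumptions 4.1(ii) and 4.2(i) give $N(u)=E[J(S)1(U\le u)]+o(u)$. Since $J$ is odd and $(U,V)$ is exchangeable, the event $\{U\le u,V\le u\}$ contributes zero. Thus

$$N(u)/u=u^{-1}E[J(S)1(U\le u<V)]+o(1).$$

Suppose that $0<\chi_1\le\chi\le\chi_2\le\infty$ almost everywhere near zero. Let $D=\log(V/U)$ and fix $d<\infty$. For small $u$, on $\{U\le u<V\}$, we have $S\in[\chi_1D,\chi_2D]$ if $D\le d$, and $S\ge\chi_1d$ if $D>d$. Let $u\to0$ and then $d\to\infty$. Assumption 4.2(ii) and the continuity of $J$ at $\infty$ give

$$\liminf_{u\to0}\frac{N(u)}u\ge\int\min_{[\chi_1s,\chi_2s]}J\ \mu(ds),\tag{B.4}$$

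and, if $\chi_2<\infty$,

$$\limsup_{u\to0}\frac{N(u)}u\le\int\max_{[\chi_1s,\chi_2s]}J\ \mu(ds).\tag{B.5}$$

With $\chi_2=\infty$, the right side of (B.4) is positive. So $\chi$ is bounded near zero, and we may take $\chi=u/N$ everywhere there.

By Assumption 4.1(iii), the left side of (4.1) increases continuously and strictly from $0$ to $\infty$. Let $\kappa$ be the root, and let

$$\omega\equiv\limsup_{u\to0}\max\{\chi(u)/\kappa,\ \kappa/\chi(u)\}\in[1,\infty).$$

By dominated convergence, (B.4) and (B.5) hold with $\chi_1=\kappa/\omega$ and $\chi_2=\kappa\omega$.

Suppose that $\omega>1$. Assumption 4.1(iii) implies

$$J(s)/\omega<J(s')<\omega J(s)\quad\text{for }s\in(0,\infty],\ s'\in[s/\omega,s\omega].$$

Since $\int J(\kappa s)\mu(ds)=1/\kappa$, we obtain

$$\frac1{\omega\kappa}<\liminf\frac1\chi\le\limsup\frac1\chi<\frac\omega\kappa.$$

This contradicts the definition of $\omega$. Hence $\chi\to\kappa$, so $G$ is regularly varying with index $\kappa$. ∎

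**Verification of Assumption 4.1.** For the Clayton copula,

$$e=-(1+\theta)+\frac{1+2\theta}{1+(u/v)^\theta-u^\theta},$$

which gives (i) and (ii).

For the survival Gumbel copula, put $x=-\log(1-u)$ and $y=-\log(1-v)$. Differentiation gives

$$e=\frac u{1-u}\left[\frac1x\left\{\theta-1-\frac{(2\theta-1)x^\theta}{x^\theta+y^\theta}\right\}+O(1)\right],$$

with the $O(1)$ term bounded on the whole square. This gives (i) and (ii).

For the Student copula, put $x=t_\nu^{-1}(u)$ and $y=t_\nu^{-1}(v)$. Then

$$e=\frac u{t_\nu'(x)}\left\{\frac{(\nu+1)x}{\nu+x^2}-\frac{(\nu+2)(x-\varrho y)}{\nu(1-\varrho^2)+x^2-2\varrho xy+y^2}\right\}.$$

The term in braces is $O(1/(1+|x|))$, and $u(1-u)/t_\nu'(x)=O(1+|x|)$. This gives (i). As $u\to0$, we have $u/t_\nu'(x)\sim-x/\nu$, so uniformly in $y$,

$$1+2e=\frac{\nu+2}\nu\cdot\frac{x^2-y^2}{x^2-2\varrho xy+y^2}+o(1).$$

If $v\to0$, then $x/y\sim(v/u)^{1/\nu}$. If $v$ stays in a compact subset of $(0,1)$, then $y/x\to0$ and $v/u\to\infty$. This gives (ii).

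After rescaling, each $J$ has the form $\sinh s/(\cosh s-\varrho)$ with $\varrho\in[-1,1)$. Then $sJ(s)$ is the product of the increasing functions $s\coth(s/2)$ and $(\cosh s-1)/(\cosh s-\varrho)$. Also, $s/J(s)$ is a convex combination of $s\tanh(s/2)$ and $s\coth(s/2)$, both strictly increasing. This gives (iii). ∎

**Proof of Proposition 4.2.** Put $\gamma=1/\theta$, $X=G^{-\theta}-1$ and $w=-\log X$. Then $w$ is increasing and integrable, and

$$Q=h(w)+\log(1+\gamma)-E\,\mathcal E_1(X(U),X(V)),$$

where

$$\mathcal E_\tau(x,y)\equiv(2+\gamma)\log(\tau+x+y)-\tfrac{1+\gamma}2\log\{(\tau+x)(\tau+y)\}-\tfrac12\log(xy).$$

This function is invariant under a common rescaling of $(\tau,x,y)$. We may therefore normalize $w(1/2)=0$ and treat $\tau>0$ as a free parameter. We enlarge the problem to $\tau\ge0$ and all nondecreasing $w\in L^1$.

Since $(\tau+x+y)^2\ge(\tau+x)(\tau+y)$,

$$\mathcal E_\tau(x,y)\ge\max\{\tfrac12|\log(x/y)|,\ \log\tau-\tfrac12\log(xy)\}.$$

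Moreover,

$$E|w(U)-w(V)|=2\int\Pr(U\le u<V)\,dw(u)\ge c_0\|w\|_1.$$

Hence $\|w\|_1$ and $\tau$ are bounded along a maximizing sequence. Lemma A.1 and Fatou's lemma give a maximizer $(\gamma,\tau,w)$.

Argue as for (B.1). The distribution function $\Gamma$ of $w(U)$ solves $\Gamma'=N(\Gamma)$, where now

$$N(u)\equiv E[(2x\partial_x\mathcal E_\tau)(X(U),X(V))\,1(U\le u)],\qquad N(0)=N(1)=0.$$

The integrand is bounded, so $N$ is Lipschitz. A nonconstant solution of this equation therefore never meets a zero of $N$. Thus $w$ is a $C^1$ bijection from $(0,1)$ onto $\mathbb R$, with $w'=1/N$. If $\tau>0$, the maximizer corresponds to an element of $\mathcal G$, and we are done.

Suppose that $\tau=0$. Exchangeability gives

$$N(u)=(2+\gamma)E\big[\tanh\{\tfrac12(w(V)-w(U))\}\,1(U\le u<V)\big]\le(2+\gamma)(1-u).$$

So $w(V)-w(U)\ge(2+\gamma)^{-1}\log\{(1-U)/(1-V)\}$ when $U<V$. There is no upper tail dependence, so given $V>u$ the ratio $(1-U)/(1-u)$ tends to infinity in probability as $u\to1$. It follows that $N(u)\sim(2+\gamma)(1-u)$.

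Hence $1/X(u)=(1-u)^{-1/(2+\gamma)+o(1)}$ as $u\to1$, and $1/X$ is integrable. By dominated convergence and the inequality $4/(x+y)\le1/x+1/y$,

$$\partial_\tau E\mathcal E_\tau\big|_{\tau=0+}=(2+\gamma)E\frac1{X(U)+X(V)}-(1+\gamma)E\frac1{X(U)}\le-\frac\gamma2E\frac1{X(U)}<0.$$

A small positive $\tau$ would increase $Q$, a contradiction. ∎

**Proof of Theorem 5.1.** For a spline $\xi$ in the sieve, let $q(u)\equiv\xi(Y_{(\lceil Tu\rceil)})$, and let $\widehat q$ correspond to $\widehat\xi$. Rescaling $\widehat\xi$ in (5.1) gives $\widehat{\boldsymbol\xi}'\Sigma_{\widehat\rho}^{-1}\widehat{\boldsymbol\xi}=T$. The eigenvalues of $\Sigma_\rho$ lie in $[1/\Lambda,\Lambda]$, so $\|\widehat q\|_2^2\le\Lambda(\bar\rho)$.

*Part (i).* Put $u_l=n_l/T$ and $\Delta_l=u_l-u_{l-1}\in[1/(2k),2/k]$. For $2\le l\le k-1$, let $d_l=q(u_l)-q(u_{l-1})$. Let $d_1$ be the root mean square of $q-q(u_1)$ on the first cell, and $d_k$ that of $q-q(u_{k-1})$ on the last cell. Let $\tilde q$ be the linear spline on $[0,1]$ that agrees with $q$ at $u_1,\dots,u_{k-1}$ and has increment $d_l$ on cell $l$.

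The slope of $\xi$ on cell $l$ is $d_l$ times a factor that depends only on the data. Up to a term free of $(\rho,\xi)$, (5.1) divided by $T$ therefore equals

$$h(\tilde q)-\frac{\boldsymbol\xi'\Sigma_\rho^{-1}\boldsymbol\xi}{2T}-\frac{T-1}{2T}\log\{2\pi(1-\rho^2)\}.\tag{B.6}$$

Monotonicity bounds $|q(u_1)|$, $|q(u_{k-1})|$, $d_1$ and $d_k$ by $C\sqrt k\|q\|_2$. Hence

$$\|\tilde q-q\|_1\le2\sum_l\Delta_ld_l\le C\|q\|_2/\sqrt k.$$

By the ergodic theorem, the empirical law of consecutive pairs of normalized ranks converges weakly to the law of $(U_0,U_1)$, almost surely. Fix a sample path on which this holds and the empirical distribution of $Y_t$ converges to $F$.

Every subsequence has a further subsequence along which $\widehat\rho\to\rho$ and $\widehat q\to q_*$ at the continuity points of $q_*$. Note that

$$\boldsymbol\xi'\Sigma_\rho^{-1}\boldsymbol\xi\ge\sum_{t\ge2}\{\xi(Y_t)-\rho\xi(Y_{t-1})\}^2/(1-\rho^2).$$

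By Lemma A.1, Skorokhod's representation and Fatou's lemma, the upper limit of the maximum of (B.6) is at most the value of (3.1) at $(\rho,q_*)$.

Conversely, let $(\rho_0,q_0)$ maximize (3.1). Define $q^N$ by $q^N(1/2)=q_0(1/2)$ and $(q^N)'=\min(q_0',N)$. By (B.2), $q^N$ has a continuous positive derivative on $[0,1]$. Choose the sieve element with $q(u_l)=q^N(u_l)$ for $1\le l\le k-1$, $d_1=\Delta_1$ and $d_k=\Delta_k$. For this element, $h(\tilde q)\to h(q^N)$ and $\|q-q^N\|_2\to0$. So (B.6) converges to the value of (3.1) at $(\rho_0,q^N)$, and that value tends to the maximum as $N\to\infty$.

Thus $(\rho,q_*)$ maximizes (3.1), and $(\rho,\Phi\circ q_*)$ is a pseudo-true value. Along the subsequence, $\widehat F$ converges pointwise to the continuous distribution function $\Phi\circ q_*\circ F$, and hence uniformly.

*Part (ii).* We build a configuration from the sample. Draw $t$ uniformly from $\{1,\dots,T\}$, and let $t'=t\pm1$ modulo $T$ with equal probabilities. Let

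$$\widehat U_t\equiv(\operatorname{rank}Y_t-\omega_t)/T,$$

where the $\omega_t$ are independent and uniform on $(0,1)$. Given the data, $(\widehat U_t,\widehat U_{t'})$ has uniform marginals, and $\widehat q(\widehat U_t)=\widehat\xi(Y_t)$. Take this pair together with $\widehat\rho$ and $\widehat q$, and set

$$\delta_T=2/k,\qquad\tau_T=\max\{(\log k)/k,\ (\log T)^2/T\}.$$

These sequences satisfy all the rate conditions in Lemma A.2.

*Condition (a).* For a knot $y=Y_{(n_l)}$, both $\widehat\xi+\epsilon\{\widehat\xi(y)-\widehat\xi\}^+$ and $\widehat\xi+\epsilon\{\widehat\xi-\widehat\xi(y)\}^+$ lie in the sieve for small $|\epsilon|$. The first order conditions are

$$n_l=-\sum_t(\Sigma_{\widehat\rho}^{-1}\widehat{\boldsymbol\xi})_t\{\widehat\xi(y)-\widehat\xi(Y_t)\}^+,\qquad T-n_l=\sum_t(\Sigma_{\widehat\rho}^{-1}\widehat{\boldsymbol\xi})_t\{\widehat\xi(Y_t)-\widehat\xi(y)\}^+.$$

For $1<t<T$,

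$$(\Sigma_\rho^{-1}\boldsymbol\xi)_t=a\xi(Y_t)-\tfrac b2\{\xi(Y_{t-1})+\xi(Y_{t+1})\}.$$

Consider the event that the ranks of $Y_1$ and $Y_T$ lie in $(\epsilon_0T+1,(1-\epsilon_0)T)$. Its probability is at least $1-4\epsilon_0-o(1)$. On this event, the first order conditions are exactly (A.1) at $u=u_l\le\epsilon_0$ for the lower tail, and at $u=1-u_l\le\epsilon_0$ for the upper tail. So (a) holds.

*Condition (b).* For $u\le1/2$, let $W_t(u)$ be either $1(U_t^i\le u)$ or

$$1(U_t^i\le u)\,z(U_{t\pm1}^j\vee u)/z(u).$$

In each case $W_t(u)$ is nondecreasing in $u$ and lies between $0$ and $1(U_t^i\le u)$. Its autocovariance at lag $s$ is bounded in absolute value by $\min(u,Ce^{-s/C})$. Its sample mean $\overline W(u)$ therefore has variance at most $Cu\log(1/u)/T$.

Fix a small $\eta>0$, and apply Chebyshev's inequality at the points $u=(1+\eta)^{-s}/2\ge\tau_T/16$, $s=0,1,\dots$. The probability that $|\overline W(u)-EW_t(u)|>\eta u$ at any of them is $O(\log T/(T\tau_T))=o(1)$. Between adjacent points, $EW_t(u)$ changes by $O(\eta u)$. Monotonicity gives

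$$\sup_{\tau_T/8\le u\le1/2}u^{-1}|\overline W(u)-EW_t(u)|\to_p0.\tag{B.7}$$

For the first choice of $W_t$, (B.7), the Glivenko–Cantelli theorem and $T\tau_T\to\infty$ imply

$$(\widehat U_t^i\vee u)/(U_t^i\vee u)\to_p1\quad\text{uniformly in }t\text{ and }u\ge\tau_T/4.$$

So, with probability approaching one, $1(\widehat U_t^i\le u)$ lies between $1(U_t^i\le(1-\eta)u)$ and $1(U_t^i\le(1+\eta)u)$ for all $t$ and all $u\in[\tau_T/2,1/4]$. Also, $z(\widehat U_t^j\vee u)-z(U_t^j\vee u)\to_p0$ uniformly, because $|z(v)-z(v')|^2\le2|\log(v/v')|$.

The cyclic terms contribute $O(1/T)=o(\tau_T)$. Using (B.7) for the second choice of $W_t$, we conclude that the coefficients $\lambda_{ij,T}(u)$ of the sample configuration satisfy

$$\sup_{\tau_T/2\le u\le1/4}|\lambda_{ij,T}(u)-\lambda_{ij}(u)|\to_p0.\tag{B.8}$$

*Conclusion.* Suppose that one of the two differences in the theorem exceeds $\eta$ in absolute value, with probability at least $\eta$, along a subsequence. Take $\epsilon_0<\eta/8$. For each large $T$ in that subsequence, we can choose a sample with three properties: the difference exceeds $\eta$, condition (a) holds, and the supremum in (B.8) is below a deterministic null sequence. By Assumption 3.1, these samples satisfy (b). Pass to a further subsequence along which $\widehat\rho\to\rho$.

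Apply Lemma A.2 at $u=(j_T-1/2)/T$, where

$$\psi_L(u)=-\widehat\xi(Y_{(j_T)}),\qquad\psi_R(u)=\widehat\xi(Y_{(T+1-j_T)}).$$

The two ratios in the theorem then converge to $\kappa_L(\rho)$ and $\kappa_R(\rho)$. Since each $\kappa_i$ is continuous, both differences tend to zero, a contradiction. ∎
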